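# A Sklar Theorem for Martingale Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quasi-Bayesian Vine of Huk, Zhang, Steel and Dutta runs one predictive recursion per coordinate and joins the results with a fitted copula. Each margin is a martingale, but the joint predictive need not be, so the method has no joint martingale posterior. We prove that martingale margins can always be joined. For any marginal recursions and any copula, some joint martingale has exactly those margins and that limiting copula. Our main result is that the copula can also be learned. For any rank-based copula estimator, a single joint martingale keeps the prescribed margins and has a copula posterior that inherits the estimator's rate, even if the margins are inconsistent. For simplified vines of smoothness $s\ge1$, the posterior contracts in total variation at the rate $n^{-s/(2s+2)}$ in every dimension. For bounded copulas we also give an explicit recursion. Exchangeable models do not have this freedom: two conjugate normal margins can force every joint Bayesian predictive to be a product.

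## 1 Introduction

A martingale posterior (Fong et al., 2023) replaces the prior and likelihood by a rule for updating predictive distributions. The rule must be coherent, meaning that the current predictive is the average of the next one. In one dimension, the recursive Bayesian predictive (R-BP) of Hahn et al. (2018) is a fast rule of this kind. Its multivariate versions obtain coherence from a conditional factorisation, which ties the margins and the dependence to one kernel.

Huk et al. (2024) proposed to untie them. Their Quasi-Bayesian Vine (QB-Vine) updates each margin by its own R-BP and fits a simplified vine copula at the end, with the aim of a convergence rate that does not depend on the dimension. They leave the recursion on copulas implicit, and they state their convergence results relative to the limit of the recursion. Two questions therefore remain. Does any copula recursion make the joint predictive coherent? If so, can it learn the copula of the data at the dimension-free rate?

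Both questions involve a circularity. The copula determines the law of the next observation, under which the next copula must average correctly, while the marginal updates cannot be altered to help. We answer both questions positively. The **main contributions** are:

- A Sklar theorem for martingale posteriors: any coherent margins can be combined with any distribution for the limiting copula (Theorem 3.1).
- One coherent rule with prescribed margins that matches a given copula estimator at every sample size (Theorem 3.2). This gives the dimension-free rate for simplified vines, and also consistency at every copula density (Corollary 3.3).
- An explicit coherent recursion that starts exactly at a QB-Vine with bounded copula density (Theorem 3.4).

Section 2 recalls quasi-Bayesian prediction, Section 3 states the results, and Section 4 discusses earlier work. Section 5 shows by example what cannot be achieved, and Section 6 concludes. Proofs are in the appendices.

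## 2 Quasi-Bayesian prediction

**Notation.** Observations are $\mathbf X^n=(X^n_1,\dots,X^n_d)\in\mathbb R^d$, and $\mathcal F_n=\sigma(\mathbf X^{1:n})$. The array $\mathbf R_n$ holds the coordinatewise ranks of $\mathbf X^{1:n}$, with ties broken by index. We identify a law with its distribution function, and write $\mu(\psi)=\int\psi\,d\mu$ and $\|\mu\|_{TV}=\sup_A|\mu(A)|$. The letter $B$ denotes a constant that may change from line to line.

The set $\mathcal C$ of $d$-dimensional copulas is compact for uniform convergence, which on $\mathcal C$ coincides with weak convergence. Every copula satisfies $|C(u)-C(v)|\le|u-v|_1$. For univariate laws $G=(G_1,\dots,G_d)$ we write
$$C[G](\mathbf x)=C(G_1(x_1),\dots,G_d(x_d)).$$

**Coherent rules.** A *rule* is a sequence of Borel kernels $\mathbf P^{(n)}(\cdot\mid h)$, where $h=\mathbf x^{1:n}$ is a history. It is *coherent* if, for every $h$,
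$$\int\mathbf P^{(n+1)}(\cdot\mid h,\mathbf z)\,\mathbf P^{(n)}(d\mathbf z\mid h)=\mathbf P^{(n)}(\cdot\mid h).\tag{1}$$
A sequence whose predictives satisfy (1) almost surely is *conditionally identically distributed* (c.i.d.). It has a random probability measure $\mathbf P^{(\infty)}$ such that $\mathbf P^{(n)}(A)\to\mathbf P^{(\infty)}(A)$ almost surely for each Borel set $A$ (Berti et al., 2004).

We write $\mathbb E_h$ for expectation when the observations after $h$ are drawn from the rule. The resulting law of $\mathbf P^{(\infty)}$ is the *martingale posterior*.

**Recursive Bayesian predictives.** Let $c_\rho$ be the Gaussian copula density, with $0<\rho<1$, and let $\alpha_n=(2-1/n)/(n+1)$. Starting from a positive density, the R-BP for coordinate $i$ is
$$p_i^{(n)}(x)=p_i^{(n-1)}(x)\Big[1-\alpha_n+\alpha_n\,c_{\rho_i}\big(P_i^{(n-1)}(x),P_i^{(n-1)}(x_i^n)\big)\Big].\tag{2}$$
It is coherent. The $m$-th increment of the martingale $P_i^{(m)}(x)$ has conditional variance at most $\alpha_m^2/4$. Hence, with $K=1$,
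$$\mathbb E_h\big|P_i^{(\infty)}(x)-P_i^{(n)}(x)\big|\le Kn^{-1/2}\quad\text{for all }x\text{ and all histories of length }n\ge1.\tag{3}$$
This is a pointwise form of Lemma 3.2 of Huk et al. (2024).

## 3 Coherent Quasi-Bayesian Vine prediction

Fix coherent univariate rules $P^{(n)}=(P_1^{(n)},\dots,P_d^{(n)})$, each using only the history of its own coordinate. A joint rule has the *prescribed margins* if the $i$-th margin of $\mathbf P^{(n)}$ is always $P_i^{(n)}$. Sklar (1959) showed that any univariate laws can be joined by any copula. The same holds for martingale posteriors.

**Theorem 3.1 (Sklar theorem for martingale posteriors).** *Let $N\ge0$, and let $\Pi(\cdot\mid\mathbf R_N)$ be any distribution on $\mathcal C$ depending on the ranks. There exist a c.i.d. sequence $(\mathbf X^n)$ and a random copula $C$ such that, almost surely:*

1. *$\mathbb P(X_i^{n+1}\in\cdot\mid\mathcal F_n)=P_i^{(n)}$ for all $i$ and $n$;*
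2. *$\mathbf P^{(\infty)}=C[P^{(\infty)}]$;*
3. *the law of $C$ given $\mathcal F_N$ is $\Pi(\cdot\mid\mathbf R_N)$.*

*Proof.* See Appendix B.1. ∎

Nothing beyond coherence is assumed of the margins. Taking $N=0$ allows any prior on the copula. For $N>0$, a bootstrap distribution or a rank-likelihood posterior becomes an exact martingale posterior at that sample size.

Suppose that $\Pi$ is a point mass at a fitted copula $\hat C$ and that (3) holds. Since copulas are Lipschitz,
$$\sup_{\mathbf x}\big|\mathbf P^{(N)}(\mathbf x)-\hat C[P^{(N)}](\mathbf x)\big|\le dKN^{-1/2}.\tag{4}$$
If $\hat C$ is not rank-based, apply the theorem at time zero to the marginal rules restarted from the data. Thus every QB-Vine lies within $dN^{-1/2}$ of a predictive that can be continued coherently. Proposition 5.1 shows that the order $N^{-1/2}$ is sharp.

**Learning the copula at every sample size.** Theorem 3.1 controls the posterior at one sample size. We now want one rule that keeps learning. For a difference $\mu$ of probability measures on $[0,1]^d$ and $\Lambda\ge1$, put
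$$\|\mu\|_\Lambda=\max\big\{\mu(\psi):\ 0\le\psi\le1,\ |\psi(u)-\psi(v)|\le\Lambda|u-v|_1\big\}.$$
This norm metrises weak convergence and increases to $\|\mu\|_{TV}$ as $\Lambda\to\infty$. For $\Lambda\le\Lambda'$ it satisfies $\|\mu\|_\Lambda\le\|\mu\|_{\Lambda'}\le(\Lambda'/\Lambda)\|\mu\|_\Lambda$.

**Theorem 3.2 (Coherence preserves rates).** *Suppose that the marginal predictives are continuous and satisfy (3). Let $\hat C_n=\hat C_n(\mathbf R_n)\in\mathcal C$ be any estimators, let $0<r\le1/2$, and put $\Lambda_n=n^{1/2-r}$. There is a coherent rule with the prescribed margins and the following properties.*

1. *From every history, $\mathbf P^{(\infty)}=C^{(\infty)}[P^{(\infty)}]$ almost surely, where $C^{(\infty)}$ lies in the closed convex hull of $\hat C_1,\hat C_2,\dots$.*
2. *If the data are i.i.d. from any $F$ with continuous margins and copula $C_0$, then for all $n\ge1$,*
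$$\mathbb E_F\,\mathbb E_{\mathbf X^{1:n}}\|C^{(\infty)}-C_0\|_{\Lambda_n}\le Bn^{-r}\Big(d+\max_{m\le n}m^r\,\mathbb E_F\|\hat C_m-C_0\|_{\Lambda_m}\Big).\tag{5}$$

*The same bound holds for the copula of $\mathbf P^{(n)}$. The constant $B$ depends only on $K$ and $r$.*

*Proof.* See Appendix B.2. ∎

The true margins do not appear in (5). A poor copula model leaves the marginal posteriors unchanged, and poor marginal models leave the copula bound unchanged.

**The half-step construction.** The limiting copula is an explicit function of the ranks. Write $\|\cdot\|_{[k]}=\|\cdot\|_{\Lambda_{2^k}}$, and set
$$u_k=(2K+2)\,d\,2^{-kr},\qquad z_k=\sum_{j>k}u_j.$$
Start from $A_0=\hat C_1$. Given the copula $A_k$, let $\delta_k=\|\hat C_{2^k}-A_k\|_{[k]}$, and let $\psi_k$ attain this norm.

Rank the observations $2^k+1,\dots,2^{k+1}$ among themselves, and let $E_k$ be the empirical law of the normalised rank vectors $(R-\frac12)/2^k$. With $0/0=0$, define
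$$S_k=E_k(\psi_k)-A_k(\psi_k)-z_k,\qquad \Delta_k=\tfrac12\min(S_k^+,\delta_k),\qquad A_{k+1}=A_k+\frac{\Delta_k}{\delta_k}(\hat C_{2^k}-A_k).\tag{6}$$
Then $\|A_{k+1}-A_k\|_{[k]}=\Delta_k$, and we take $C^{(\infty)}=\lim_kA_k$.

The factor one half resolves the circularity. A coherent rule anticipates its own moves, so its simulated data may contain the evidence for them. If each move is at most half the evidence, anticipation alone cannot sustain it, and simulated moves stay at the noise level. Real data still halve the error whenever the sample doubles, until the estimator's accuracy is reached.

**Dimension-free contraction.** Let $\mathcal V(s,L)$ be the set of $d$-dimensional simplified regular vine copulas, of any structure, whose pair-copula densities have $s$-Hölder norm at most $L$ on $[0,1]^2$.

**Corollary 3.3 (Convergence of the coherent QB-Vine).** *Take margins as in Theorem 3.2, for example the R-BP.*

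1. *For $s\ge1$, there is a coherent rule with these margins such that*
$$\mathbb E_F\,\mathbb E_{\mathbf X^{1:n}}\|C^{(\infty)}-C_0\|_{TV}\le B(d,s,L,K)\,n^{-s/(2s+2)}$$
*for all $n\ge1$ and all $F$ with continuous margins and copula $C_0\in\mathcal V(s,L)$.*
2. *There is a coherent rule with these margins for which the left side tends to zero whenever $F$ has continuous margins and $C_0$ has a density.*

*Proof.* See Appendix B.3. ∎

The exponent in part 1 is the optimal one for a bivariate density (Stone, 1980). For $s=2$ it gives the rate $n^{-1/3}$ discussed by Huk et al., now for a martingale posterior around the true copula and with the vine structure unknown.

**An explicit copula recursion.** For bounded copulas the error (4) can be removed. Take R-BP margins and write $\pi^{(n)}=\prod_ip_i^{(n)}$. Let $\pi_{\mathbf z}^{(n+1)}$ be this product after observing $\mathbf z$, and put
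$$\tilde{\mathbf p}_{\mathbf z}=\frac{\mathbf p^{(n)}}{\pi^{(n)}}\,(1+\Phi_{\mathbf z})\,\pi_{\mathbf z}^{(n+1)}.$$
Here $\Phi_{\mathbf z}(\mathbf x)=\sum_i\phi_i(x_i)$ solves the linear equations that give $\tilde{\mathbf p}_{\mathbf z}$ the updated margins. Then remove the mean drift:
$$\mathbf p^{(n+1)}=\mathbf p^{(n)}+\tilde{\mathbf p}_{\mathbf x^{n+1}}-\int\tilde{\mathbf p}_{\mathbf z}\,\mathbf p^{(n)}(\mathbf z)\,d\mathbf z.\tag{7}$$

**Theorem 3.4 (Exact continuation).** *For each $L\ge1$ there is $N_0=N_0(d,L)$ with the following property. Let $N\ge N_0$, and let $\mathbf p^{(N)}$ have R-BP margins and a copula density with values in $[1/L,L]$. Then (7) defines positive densities for all later data, has the R-BP margins, and is coherent. Its limit has a density, and*
$$\mathbb E_h\|\mathbf P^{(\infty)}-\mathbf P^{(n)}\|_{TV}\le B(d,L,\rho_1,\dots,\rho_d)\,n^{-1/2}$$
*at every later history $h$ of length $n\ge N$.*

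*Proof.* See Appendix B.4. ∎

## 4 Related work

The multivariate rules of Fong et al. (2023) and Ghalebikesabi et al. (2023) update conditional distributions in a fixed order, so their margins cannot all be prescribed. Li and Wade (2026) use the former construction because coordinatewise updates generally lose the joint martingale property. Battiston and Cappello (2025) relax that property by allowing summable errors, whereas we keep it exactly. As Agnoletto et al. (2026) note, many methods fit by one procedure and resample by another. In Theorem 3.2 a single rule does both.

Nagler and Czado (2016) proved dimension-free pointwise rates for vine density estimators. Inference that shields the copula from the margins appears in the rank likelihood of Hoff (2007) and the modular posteriors of Smith et al. (2025) and Kock et al. (2026). These works do not construct a coherent joint predictive. Exchangeable models with separately updated margins arise from the strong hyper Markov laws of Dawid and Lauritzen (1993), which Geiger and Heckerman (1997) found to be restrictive.

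Several of our tools are borrowed. Lemma A.1 is the usual compactness argument for causal couplings (Backhoff et al., 2017). Forecasting with a stationary distribution, as in Lemma A.2, is familiar from calibration (Foster and Vohra, 1998). The estimator in Corollary 3.3 follows Yatracos (1985), and $\tilde{\mathbf p}_{\mathbf z}$ is the least-squares adjustment of Deming and Stephan (1940).

## 5 Examples

**An exact copula recursion need not exist.** The QB-Vine allows a different $\rho_i$ for each coordinate. This already restricts the copula of any coherent predictive.

**Proposition 5.1.** *Let $d=2$, with R-BP margins. For every c.i.d. continuation from time $n$ with these margins, the copula $C^{(n)}$ of $\mathbf P^{(n)}$ satisfies*
$$\tfrac12-C^{(n)}(\tfrac12,\tfrac12)\ge\frac{\big|\sqrt{\arcsin\rho_1^2}-\sqrt{\arcsin\rho_2^2}\big|-o(1)}{\pi\sqrt n},$$
*uniformly over histories and continuations.*

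*Proof.* See Appendix B.5. ∎

When $\rho_1\ne\rho_2$ and $n$ is large, a QB-Vine whose copula is close enough to comonotone therefore has no coherent continuation. This is why Theorem 3.1 prescribes the copula of the limit.

**Exchangeability can prevent learning.** For $i=1,2$, let $P_i^{(n)}$ be the Bayesian predictive for observations $N(\theta_i,1)$ with prior $\theta_i\sim N(0,1/i)$. These margins satisfy (3), so by Corollary 3.3 they are compatible with learning every copula density.

**Proposition 5.2.** *If an exchangeable sequence in $\mathbb R^2$ has these marginal predictives, then $\mathbf P^{(n)}=P_1^{(n)}\otimes P_2^{(n)}$ almost surely for every $n$.*

*Proof.* See Appendix B.6. ∎

## 6 Discussion

The separation of margins and dependence proposed by Huk et al. is compatible with exact coherence and with the dimension-free rate. Proposition 5.2 shows that this can require giving up exchangeability, even when both margins are Bayesian.

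The results have limits. In Theorems 3.1 and 3.2 the joint predictive comes from a compactness argument and has no closed form. Recursion (7) is explicit, but it needs $d$-dimensional integrals and its constants grow with $d$. Corollary 3.3 assumes known smoothness and concerns contraction, not the coverage of credible sets. A fast recursion with the guarantee (5) remains to be found.

## Appendix A: Couplings of predictive rules

Call a random variable *tame* if it equals $G(C,s_1,\dots,s_d)$, where $G$ is continuous and each $s_i$ is a bounded Borel function of the path $X_i^{1:\infty}$ with values in a Euclidean space. The argument $C\in\mathcal C$ may be absent.

Tame variables form an algebra. It contains the indicators of *rectangles*, meaning intersections of events that each concern one coordinate. It therefore contains every real function of $\mathbf R_n$.

**Lemma A.1 (Limits).** *Let $\mathbb Q_l$ be laws of $(C,\mathbf X^{1:\infty})$ under which each path $X_i^{1:\infty}$ has a law that does not depend on $l$. The sequence is tight, and expectations of tame variables converge along every weakly convergent subsequence. If $\Psi$ is tame and $\mathbb E[\Psi\mid\mathcal F_m]\le0$ under $\mathbb Q_l$ for all large $l$, the same holds under every limit point.*

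*Proof.* Tightness follows from the fixed path laws and the compactness of $\mathcal C$. Approximate each $s_i$ in $L^1$ by a continuous function with the same bound. By uniform continuity of $G$ on compact sets, the resulting error in the expectation is small uniformly over all laws with these path laws. This gives convergence of expectations.

For the last claim, test $\Psi$ against rectangles in $\mathcal F_m$. Their finite disjoint unions form a generating algebra. ∎

**Lemma A.2 (Backward construction).** *Let $\Gamma(\cdot\mid\mathbf x^{1:M})$ be a kernel with margins $P^{(M)}$, and let $\epsilon>0$. There is a rule with the prescribed margins such that $\|\mathbf P^{(n)}(\cdot\mid h)-\mathbb E_h\Gamma\|_{TV}\le\epsilon$ at every history of length $n\le M$. It depends measurably on any parameter of $\Gamma$.*

*Proof.* Put $\mathbf P^{(M)}=\Gamma$, and use product predictives after time $M$. Given $\mathbf P^{(n+1)}$ and a history $h$ of length $n<M$, consider the Markov kernel $H(\mathbf z,\cdot)=\mathbf P^{(n+1)}(\cdot\mid h,\mathbf z)$.

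Its $i$-th margin depends only on $z_i$. By coherence of the margins, $H$ therefore preserves the set of laws with margins $P^{(n)}$. For an integer $J\ge M/\epsilon$, define
$$\mathbf P^{(n)}=\frac1J\sum_{j=0}^{J-1}\Big(\bigotimes_iP_i^{(n)}\Big)H^j.$$
This law has margins $P^{(n)}$ and satisfies $\|\mathbf P^{(n)}H-\mathbf P^{(n)}\|_{TV}\le1/J$. Summing these errors over at most $M$ steps proves the bound. ∎

**Lemma A.3 (Changing margins).** *Let $\psi$ be $\Lambda$-Lipschitz on $[0,1]^d$ for $|\cdot|_1$. For a law $G$ on $[0,1]$, put $w(G)=\int_0^1|G(t)-t|\,dt$.*

*(a) For every copula $C$ and laws $G_i$ on $[0,1]$, we have $|C[G](\psi)-C(\psi)|\le\Lambda\sum_iw(G_i)$.*

*(b) Take $N$ points in $\mathbb R^d$, and let $E$ be the empirical law of their normalised ranks $(R-\frac12)/N$. Let $\hat G$ be their empirical law after each coordinate is mapped into $[0,1]$ by a nondecreasing function. Then $|\hat G(\psi)-E(\psi)|\le\Lambda\sum_iw(\hat G_i)$.*

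*Proof.* We have $w(G)=\int_0^1|G^{-1}(t)-t|\,dt$. For (a), couple $V\sim C$ with $(G_i^{-1}(V_i))_i$.

For (b), $\hat G_i^{-1}$ equals the $j$-th order statistic on $((j-1)/N,j/N]$. The midpoint of this interval is the corresponding normalised rank. Apply Jensen's inequality on each interval. ∎

## Appendix B: Proofs

### B.1 Theorem 3.1

Fix $M>N$. For each $C\in\mathcal C$, apply Lemma A.2 with $\Gamma=C[P^{(M)}]$ and $\epsilon=1/M$, obtaining a rule $\mathbf P_C^{(n)}$. Apply the lemma again with horizon $N$, the same $\epsilon$, and terminal kernel $\int\mathbf P_C^{(N)}\,\Pi(dC\mid\mathbf R_N)$.

Define a law $\mathbb Q_M$ in three steps. Draw $\mathbf X^{1:N}$ from the second rule, draw $C$ from $\Pi(\cdot\mid\mathbf R_N)$, and continue with $\mathbf P_C$. Properties 1 and 3 hold under $\mathbb Q_M$. By Lemma A.1, they hold under a limit point $\mathbb P$.

Let $\mathcal G_n=\mathcal F_n$ for $n<N$, and $\mathcal G_n=\sigma(\mathcal F_n,C)$ otherwise. Under $\mathbb Q_M$, for $n\le M$,
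$$\big|\mathbb Q_M(\mathbf X^{n+1}\le\mathbf x\mid\mathcal G_n)-\mathbb E\big[C[P^{(M)}](\mathbf x)\mid\mathcal G_n\big]\big|\le2/M.$$
Replacing $P^{(M)}$ by $P^{(\infty)}$ costs at most $\sum_i\mathbb E|P_i^{(M)}(x_i)-P_i^{(\infty)}(x_i)|$ in $L^1$. This depends only on the marginal path laws and tends to zero.

Test against rectangles in $\mathcal F_n$, multiplied when $n\ge N$ by continuous functions of $C$. Lemma A.1 gives
$$\mathbb P(\mathbf X^{n+1}\le\mathbf x\mid\mathcal G_n)=\mathbb E\big[C[P^{(\infty)}](\mathbf x)\mid\mathcal G_n\big].\tag{8}$$

The right side converges to $C[P^{(\infty)}](\mathbf x)$. By the strong law for bounded martingale differences, so does the empirical distribution function at $\mathbf x$. The limit is thus almost surely a function of the observations. Conditioning (8) on $\mathcal F_n$ now shows that $\mathbf P^{(n)}(\mathbf x)$ is a martingale with this limit. This proves the c.i.d. property and property 2. ∎

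### B.2 Theorem 3.2

**Proof strategy.** We first bound the moves in (6) under a rule built backwards from a finite horizon. We then remove the horizon, and finally analyse (6) under i.i.d. data. We choose $\psi_k$ as a function of $\mathbf R_{2^k}$, so every quantity in (6) is a function of finitely many ranks.

**Part 1: Simulated moves are small.** Fix a history $h$ of length $n$ and a horizon $M=2^l>n$. Apply Lemma A.2 with $\Gamma=A_l[P^{(M)}]$ and $\epsilon=1/M$. Let $\mathbb Q_l^h$ be the law generated from $h$ by this rule. We claim that, under $\mathbb Q_l^h$,
$$\mathbb E[\Delta_k\mid\mathcal F_{2^k}]\le u_k\qquad\text{whenever }n\le2^k<M.\tag{9}$$

Fix such a $k$, and write $N=2^k$, $\Lambda=\Lambda_N$ and $\psi=\psi_k$. Let $T$ apply $P_i^{(N)}$ to coordinate $i$. Let $G_i$ be the image of $P_i^{(M)}$ under this map, and let $\hat G$ be the empirical law of $T\mathbf X^{N+1},\dots,T\mathbf X^{2N}$.

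For $0<t<1$, let $q$ be the largest point with $P_i^{(N)}(q)=t$, which exists by continuity. Then $G_i(t)=P_i^{(M)}(q)$. Also, $\hat G_i(t)$ differs from $N^{-1}\sum_{m=N}^{2N-1}P_i^{(m)}(q)$ by an average of martingale differences with variance at most $1/4$. By (3) and Jensen's inequality,
$$\mathbb E[w(G_i)\mid\mathcal F_N]\le KN^{-1/2},\qquad\mathbb E[w(\hat G_i)\mid\mathcal F_N]\le(K+\tfrac12)N^{-1/2}.$$

Starting from $E_k(\psi)$, make the following replacements in turn. Sums run over $N\le m<2N$, and errors are in mean absolute value given $\mathcal F_N$.

| Replace by | Error at most | Reason |
|---|---|---|
| $\hat G(\psi)$ | $d\Lambda(K+\frac12)N^{-1/2}$ | Lemma A.3(b) |
| $N^{-1}\sum_m\mathbf P^{(m)}(\psi\circ T)$ | $\frac12N^{-1/2}$ | martingale differences |
| $N^{-1}\sum_m\mathbb E[\Gamma(\psi\circ T)\mid\mathcal F_m]$ | $1/M$ | Lemma A.2 |
| $N^{-1}\sum_m\mathbb E[A_l(\psi)\mid\mathcal F_m]$ | $d\Lambda KN^{-1/2}$ | Lemma A.3(a) |

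The last step uses that the image of $\Gamma$ under $T$ is $A_l[G]$. Since $\Lambda N^{-1/2}=N^{-r}$, we obtain
$$E_k(\psi)=\frac1N\sum_m\mathbb E[A_l(\psi)\mid\mathcal F_m]+\xi,\qquad\mathbb E\big[|\xi|\mid\mathcal F_N\big]\le u_k.$$

We prove (9) by downward induction on $k$. The norms increase with their index, so
$$A_l(\psi)-A_k(\psi)\le\Delta_k+\sum_{k<j<l}\Delta_j.$$
By the induction hypothesis, the last sum has conditional mean at most $z_k$ given $\mathcal F_m$, for $m<2N$. Therefore
$$2\Delta_k\le S_k^+\le\frac1N\sum_m\mathbb E[\Delta_k\mid\mathcal F_m]+|\xi|.$$
Conditioning on $\mathcal F_N$ gives $2\mathbb E[\Delta_k\mid\mathcal F_N]\le\mathbb E[\Delta_k\mid\mathcal F_N]+u_k$, which is (9).

**Part 2: Removing the horizon.** Give $C^{(\infty)}$ and $P_i^{(\infty)}$ fixed default values on paths where the defining limits do not exist. Call a law on sequences beginning with $h$ *good for $h$* if, almost surely:

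- **G1.** $\mathbb P(X_i^{m+1}\in\cdot\mid\mathcal F_m)=P_i^{(m)}$ for all $i$ and $m\ge n$.
- **G2.** $\mathbb E[\Delta_k\mid\mathcal F_{2^k}]\le u_k$ whenever $2^k\ge n$.
- **G3.** $\mathbb P(\mathbf X^{m+1}\le\mathbf x\mid\mathcal F_m)=\mathbb E\big[C^{(\infty)}[P^{(\infty)}](\mathbf x)\mid\mathcal F_m\big]$ for $m\ge n$ and rational $\mathbf x$.

Every limit point of $(\mathbb Q_l^h)_l$ is good. Indeed, G1 and G2 follow from Lemma A.1 and (9). By G2, $\sum_k\Delta_k<\infty$ almost surely, so $A_k$ converges in $\mathcal C$.

For G3, start from the bound of Lemma A.2. When $n\le2^k\le M$, (9) gives $\mathbb E\|A_l-A_k\|_{[0]}\le u_k+z_k$. This norm and the uniform metric are uniformly equivalent on the compact set $\mathcal C$. We may therefore replace $A_l[P^{(M)}](\mathbf x)$ by the tame variable $A_k[P^{(\infty)}](\mathbf x)$, with an $L^1$ error that tends to zero as $k\to\infty$, uniformly in $l\ge k$. Test against rectangles, let $l\to\infty$ along the subsequence, and then let $k\to\infty$. This gives G3.

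It remains to combine these laws into one rule. A limit point can be chosen as a Borel function of $h$. To do so, fix a complete metric on the space of laws and a countable dense set of centres. At stage $j$, keep the terms in the first ball of radius $2^{-j}$ that contains infinitely many of the terms kept so far.

Goodness amounts to countably many inequalities between integrals of bounded Borel functions, so it is a Borel property. It is also inherited, almost surely, on conditioning on the next observation.

Start with the selected law for the empty history. Given $\mathbb Q^h$, let $\mathbb Q^{(h,\mathbf z)}$ be a jointly Borel version of its conditional law given $\mathbf X^{n+1}=\mathbf z$, if that law is good. On the remaining null set, use the selected law for $(h,\mathbf z)$.

Define $\mathbf P^{(n)}(\cdot\mid h)$ as the law of the next observation under $\mathbb Q^h$. Resampling from $h$ then has law $\mathbb Q^h$. Condition G1 gives the margins, and G3 gives coherence and the form of $\mathbf P^{(\infty)}$. Each $A_k$ is a convex combination of estimators, which completes property 1.

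**Part 3: Real data halve the error.** Now let the data be i.i.d. from $F$, and put
$$e_k=\|A_k-C_0\|_{[k]},\qquad\beta_k=\|\hat C_{2^k}-C_0\|_{[k]},\qquad\eta_k=|E_k(\psi_k)-C_0(\psi_k)|.$$
The function $\psi_k$ is independent of the block that defines $E_k$. Lemma A.3(b), applied with the true marginal distribution functions, gives
$$\mathbb E_F\eta_k\le\tfrac12(d\Lambda_{2^k}+1)2^{-k/2}\le u_k.$$

By the choice of $\psi_k$, we have $S_k\ge\delta_k-\beta_k-\eta_k-z_k$. The distance from $A_{k+1}$ to the midpoint of $A_k$ and $\hat C_{2^k}$ is thus
$$\tfrac12\delta_k-\Delta_k\le\tfrac12(\beta_k+\eta_k+z_k).$$
That midpoint is within $(e_k+\beta_k)/2$ of $C_0$. Passing to the next norm gives
$$e_{k+1}\le2^{1/2-r}\big(\tfrac12e_k+\beta_k+\tfrac12\eta_k+\tfrac12z_k\big).$$
Hence $y_k=2^{kr}\mathbb E_Fe_k$ satisfies
$$y_{k+1}\le2^{-1/2}y_k+\sqrt2\,2^{kr}\mathbb E_F\beta_k+Bd.$$
Since $e_0=\beta_0$, it follows that
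$$\mathbb E_Fe_k\le B2^{-kr}\Big(d+\max_{j\le k}2^{jr}\mathbb E_F\beta_j\Big).\tag{10}$$

For a history $h$ of length $n\in[2^k,2^{k+1})$, condition G2 and the bound $\Delta_k\le\delta_k/2\le(e_k+\beta_k)/2$ give
$$\mathbb E_h\|C^{(\infty)}-C_0\|_{[k]}\le\tfrac32e_k+\tfrac12\beta_k+z_k.$$
Together with (10) and $\|\cdot\|_{\Lambda_n}\le\sqrt2\,\|\cdot\|_{[k]}$, this proves (5).

Finally, the copula of $\mathbf P^{(n)}$ is the image of $\mathbb E_h\,C^{(\infty)}[P^{(\infty)}]$ under the marginal maps $P_i^{(n)}$. By Lemma A.3(a) and (3), it lies within $dKn^{-r}$ of $\mathbb E_hC^{(\infty)}$ in $\|\cdot\|_{\Lambda_n}$. ∎

### B.3 Corollary 3.3

Constants here may depend on $d,s,L,K$.

**Part 1: Passing to total variation.** Divide $[0,1]^d$ into $J^d$ equal cubes, with $J\le\Lambda$. Let $g$ be a polynomial of degree at most $s$ on each cube. For any difference $f$ of copula densities,
$$\|f\|_{L^1}\le B\big(\|f\|_\Lambda+\|f-g\|_{L^1}\big).\tag{11}$$

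To see this, divide $g$ on each cube by its supremum norm there, and multiply by a rescaled copy of $\prod_ix_i(1-x_i)$. The resulting function $\phi$ vanishes on the cube boundaries and has $|\phi|\le1$. By equivalence of norms on polynomials, $\phi$ is $BJ$-Lipschitz and $\|g\|_{L^1}\le B\int g\phi$. Since $\int f=0$, we also have $\int f\phi\le B\|f\|_\Lambda$. These bounds give (11).

**Part 2: Simplified vines.** Take $r=s/(2s+2)$, so that $\Lambda_n^{-s}=n^{-r}$.

A vine density is built from its pair-copula densities by finitely many products, compositions and partial integrations. For $s\ge1$, these operations preserve bounded sets of $s$-Hölder functions and are Lipschitz on such sets for the supremum norm. The densities in $\mathcal V(s,L)$ therefore lie in one $d$-dimensional Hölder ball.

A bivariate Hölder ball has $\epsilon$-entropy $O(\epsilon^{-2/s})$ in supremum norm (Kolmogorov and Tikhomirov, 1959), and there are finitely many vine structures. Thus $\mathcal V(s,L)$ contains an $m^{-r}$-net in total variation whose log-cardinality is at most $Bm^{1/(s+1)}$.

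For each ordered pair of net points, choose a function $\psi$ attaining their distance in $\|\cdot\|_{\Lambda_m}$. Let $E$ be the empirical law of the normalised ranks of $\mathbf X^{1:m}$. Choose $\hat C_m$ in the net to minimise $\max_\psi|C(\psi)-E(\psi)|$. Comparison with a net point nearest to $C_0$ gives
$$\|\hat C_m-C_0\|_{\Lambda_m}\le3m^{-r}+2\max_\psi|E(\psi)-C_0(\psi)|.$$
By Lemma A.3(b) and Hoeffding's maximal inequality, the maximum has expectation at most
$$\tfrac12d\Lambda_mm^{-1/2}+B\sqrt{m^{1/(s+1)}/m}\le Bm^{-r}.$$
So the right side of (5) is at most $Bn^{-r}$.

The Hölder ball is convex and compact in supremum norm, so it contains a density of $C^{(\infty)}$. Apply (11) to the density of $C^{(\infty)}-C_0$, with $J=\lfloor\Lambda_n\rfloor$ and $g$ its piecewise Taylor polynomial. The approximation error is at most $B\Lambda_n^{-s}=Bn^{-r}$, which proves the first claim.

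**Part 3: Arbitrary copula densities.** Take $r=1/4$, and let $J_k$ be the largest power of two not exceeding $2^{k/(4d)}$. For $2^k\le m<2^{k+1}$, let $\hat C_m$ be the histogram, on $J_k^d$ equal cubes, of the normalised ranks of the first $2^k$ observations. It is a copula because $J_k$ divides $2^k$.

Let $\bar C_k$ be $C_0$ averaged over these cubes, so that $\|\bar C_k-C_0\|_{TV}\to0$. At a grid boundary $t$ in coordinate $i$, the ranks and the true uniform variables classify a fraction $|\hat G_i(t)-t|$ of the sample differently, where $\hat G_i$ is the empirical law of those uniforms. Each cube probability therefore has mean error at most $B2^{-k/2}$, and
$$\mathbb E_F\|\hat C_{2^k}-\bar C_k\|_{TV}\le B2^{-k/4}.$$
Consequently $\mathbb E_F\beta_k\to0$, and (10) gives $\mathbb E_Fe_k\to0$.

Both $A_k-\bar C_k$ and $A_{k+1}-A_k$ have densities that are constant on the cubes. Applying (11) with $g=f$, and using G2, gives for a history of length $n\in[2^k,2^{k+1})$
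$$\mathbb E_h\|C^{(\infty)}-C_0\|_{TV}\le B\big(e_k+\beta_k+z_k+\|\bar C_k-C_0\|_{TV}\big).$$
The expectation of the right side tends to zero. ∎

### B.4 Theorem 3.4

**Part 1: The linear equations.** Let $\mu=\bigotimes_i\mu_i$ be a product probability, let $\mu_{-i}$ omit its $i$-th factor, and let $1/L_1\le g\le L_1$. Suppose that bounded functions $b_i(x_i)$ have a common mean $\bar b=\mu_i(b_i)$. We claim that there is a unique bounded additive $\Phi$ with
$$\int g\Phi\,d\mu_{-i}=b_i\quad\text{for all }i,\qquad\text{and that}\qquad\|\Phi\|_\infty\le B(d,L_1)\max_i\|b_i\|_\infty.\tag{12}$$

Additive functions form a closed subspace of $L^2(\mu)$, with the orthogonal decomposition $\Phi=\phi_0+\sum_i\phi_i$ into a constant and centred terms. The equations say that the projection of $g\Phi$ onto this subspace is $b=\bar b+\sum_i(b_i-\bar b)$.

The operator so defined is self-adjoint with spectrum in $[1/L_1,L_1]$. There is thus a unique solution, and $\|\Phi\|_2\le L_1\|b\|_2$. It is given by a Neumann series, so it is measurable in parameters. Isolating $\phi_i$ in the $i$-th equation gives $\|\phi_i\|_\infty\le L_1(\|b_i\|_\infty+L_1\|\Phi\|_2)$. This proves (12).

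**Part 2: One update.** Put $L_1=(2L)^{2d+2}$, and suppose that $g=\mathbf p^{(n)}/\pi^{(n)}$ lies in $[1/L_1,L_1]$. Write $\alpha=\alpha_{n+1}$ and $\mu_i=P_i^{(n)}$. By (2), the updated margins are
$$d\mu_i^{\mathbf z}=(1+\alpha\chi_i(x_i,z_i))\,d\mu_i,\qquad\chi_i\ge-1.$$
In either argument, $\chi_i$ has $\mu_i$-mean zero and $L^1$ norm at most two. Let $\bar{\mathbb E}$ average over $\mathbf z\sim\mathbf p^{(n)}$. The $O(\cdot)$ terms in this part are uniform in $\mathbf x$ and $\mathbf z$, with constants depending on $d$ and $L$.

The function $\Phi_{\mathbf z}$ solves (12) for $\mu^{\mathbf z}$, with
$$b_i^{\mathbf z}=1-\int g\,d\mu_{-i}^{\mathbf z}=-\alpha\sum_{j\ne i}\int g\chi_j\,d\mu_{-i}+O(\alpha^2).$$
These functions have the common mean $1-\int g\,d\mu^{\mathbf z}$. Thus $\Phi_{\mathbf z}=O(\alpha)$ and $\bar{\mathbb E}b_i^{\mathbf z}=O(\alpha^2)$.

Since $\|\mu_{-i}^{\mathbf z}-\mu_{-i}\|_{TV}=O(\alpha)$, we have $\int g\Phi_{\mathbf z}\,d\mu_{-i}=b_i^{\mathbf z}+O(\alpha^2)$. Averaging over $\mathbf z$ and applying (12) for $\mu$ gives $\bar{\mathbb E}\Phi_{\mathbf z}=O(\alpha^2)$.

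Now expand
$$\tilde{\mathbf p}_{\mathbf z}/\pi^{(n)}=g\,(1+\Phi_{\mathbf z})\prod_i(1+\alpha\chi_i).$$
We have $\bar{\mathbb E}\chi_i=0$, and $\bar{\mathbb E}\prod_{i\in I}|\chi_i|\le2^{|I|}L_1$ for every set $I$ of coordinates. It follows that
$$\bar{\mathbb E}\tilde{\mathbf p}_{\mathbf z}-\mathbf p^{(n)}=O(\alpha^2)\,\pi^{(n)}.\tag{13}$$
Since $\pi^{(n+1)}\ge2^{-d}\pi^{(n)}$, the new ratio $g'=\mathbf p^{(n+1)}/\pi^{(n+1)}$ equals $g(1+\Phi_{\mathbf z})+O(\alpha^2)$. For small $\alpha$ it is positive, and
$$\log g'=\log g+\Phi_{\mathbf z}+O(\alpha^2).\tag{14}$$

The left side of (13) has zero margins, by coherence of the R-BP. Hence (7) has the prescribed margins. Averaging (7) over the new observation gives (1).

**Part 3: The bounds persist.** Choose $N_0$ so large that Part 2 applies from time $N_0$ on, and that the remainders in (14) sum to at most $\log2$. As long as the bounds have held so far, (14) shows that the next ratio has the form
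$$g=\gamma\,\kappa(\mathbf x)\prod_ia_i(x_i),\qquad(2L)^{-1}\le\kappa\le2L.$$
Here $\gamma$ is a constant, and each $a_i>0$ has mean one under the current margin $\mu_i$.

Total mass one forces $\gamma\in[(2L)^{-1},2L]$. The identities $\int g\,d\mu_{-i}=1$ then force $a_i\in[(2L)^{-2},(2L)^2]$. Thus $g\in[1/L_1,L_1]$, and the induction continues for all data.

**Part 4: The limit.** We have $\iint\chi_i^2\,d\mu_i\,d\mu_i=\rho_i^2/(1-\rho_i^2)<\infty$. The expansion in Part 2 therefore gives
$$\bar{\mathbb E}\,\mathrm{KL}(\mathbf p^{(n+1)}\|\mathbf p^{(n)})\le\bar{\mathbb E}\int\Big(\frac{\mathbf p^{(n+1)}}{\mathbf p^{(n)}}-1\Big)^2\mathbf p^{(n)}\le B\alpha_{n+1}^2.$$
By the martingale property these divergences add in expectation. Hence $\mathbb E_h\mathrm{KL}(\mathbf p^{(m)}\|\mathbf p^{(n)})\le B/n$ for all $m>n$. Pinsker's inequality shows that the densities are Cauchy in expected $L^1$ distance, and gives the stated bound. ∎

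### B.5 Proposition 5.1

Let $q_i$ be the median of $P_i^{(n)}$, and put $Z_i=P_i^{(\infty)}(q_i)-\frac12$. Both $Z_i$ have mean zero, so
$$C^{(n)}(\tfrac12,\tfrac12)=\mathbb E_h\mathbf P^{(\infty)}(q_1,q_2)\le\tfrac12+\mathbb E_h\min(Z_1,Z_2)=\tfrac12-\tfrac12\mathbb E_h|Z_1-Z_2|.$$

The martingale $U_m=P_i^{(m)}(q_i)$ starts at $\frac12$ and has increments $\alpha_m\{H_{\rho_i}(U_{m-1},V_m)-U_{m-1}\}$. Here $H_\rho(u,v)=\int_0^uc_\rho(t,v)\,dt$, and the $V_m$ are independent uniforms. Its law depends on neither the history nor the joint rule.

By Doob's inequality, $\sup_{m\ge n}|U_m-\frac12|\to0$ in probability as $n\to\infty$. The variance of $H_\rho(u,V)$ is continuous in $u$. At $u=\frac12$ it equals $\arcsin(\rho^2)/(2\pi)$, by the Gaussian orthant formula.

Since $n\sum_{m>n}\alpha_m^2\to4$ and the increments are $O(1/n)$, the martingale central limit theorem gives
$$\sqrt n\,Z_i\Rightarrow N\big(0,\tfrac2\pi\arcsin\rho_i^2\big).$$
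The second moments are bounded, so $\sqrt n\,\mathbb E_h|Z_i|\to\frac2\pi\sqrt{\arcsin\rho_i^2}$. Conclude using $\mathbb E_h|Z_1-Z_2|\ge\big|\mathbb E_h|Z_1|-\mathbb E_h|Z_2|\big|$. ∎

### B.6 Proposition 5.2

Condition on $\mathcal F_n$. Let $(X,Y)$ and $(X',Y')$ be the next two observations, standardised to have $N(0,1)$ margins. By the prescribed updates, $X'$ given $(X,Y)$ is $N(aX,1-a^2)$ and $Y'$ given $(X,Y)$ is $N(bY,1-b^2)$, where $a=1/(n+2)$ and $b=1/(n+3)$.

For the Hermite polynomials $\mathrm{He}_k$ and $\mathrm{He}_l$, exchangeability gives
$$a^k\,\mathbb E[\mathrm{He}_k(X)\mathrm{He}_l(Y)]=\mathbb E[\mathrm{He}_k(X')\mathrm{He}_l(Y)]=\mathbb E[\mathrm{He}_k(X)\mathrm{He}_l(Y')]=b^l\,\mathbb E[\mathrm{He}_k(X)\mathrm{He}_l(Y)].$$
The integers $n+2$ and $n+3$ are coprime, so $a^k\ne b^l$ for all $k,l\ge1$. These expectations therefore vanish, and all mixed moments of $(X,Y)$ factorise. A law with normal margins is determined by its moments, so $X$ and $Y$ are independent. ∎
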